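# A Logarithmic Virtual-Bond Law for Neural Quantum States of Gapped Spin Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mutual information bounds from below the memory, or virtual bond, that an autoregressive neural quantum state must carry across a cut. We determine how much memory suffices in one dimension. Consider a pure state of $n$ spins on an open chain, with exponentially decaying correlations and an area law, generated from left to right in an arbitrary product basis. We prove that a recurrent network with $O(\log(n/\varepsilon))$ bits of memory reproduces its amplitudes and phases with infidelity at most $\varepsilon$. This covers unique gapped ground states of finite-range Hamiltonians, and thermofield doubles of translation-invariant finite-range chains at every positive temperature in the alternating ordering. An explicit gapped chain and basis, with at most one bit of mutual information, show that the logarithm cannot be improved. The proof rests on a structural theorem: after an interval of such a chain is measured, its two sides have bounded Schmidt rank, up to an average weight exponentially small in the length of the interval.

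---

*Introduction.* Autoregressive neural quantum states (NQS) generate a many-body wavefunction one spin at a time and can be sampled exactly [1–3]. Their basic resource is the memory passed from the spins already generated to those that remain. Lu, Bharadwaj, Rathore and Luo [4] called this memory the virtual bond (VB) and bounded it from below, for exact representations, by the mutual information of the Born distribution. Qian and Wang [5] extended the bound to phases and attained it for two stabilizer families. To predict the size of a network one also needs the converse: a physical condition under which a small memory is enough.

Even for gapped chains, the two known approaches leave this question open. The first embeds a matrix-product state (MPS) in a recurrent network whose hidden dimension is the bond dimension $D$ [6]. At infidelity $\varepsilon$, this gives $D=\mathrm{poly}(n/\varepsilon)$ for states with exponentially decaying correlations [7] and $D=\exp[\tilde O(\log^{3/4}(n/\varepsilon))]$ for gapped ground states [8]. It cannot give logarithmic memory, because the Schmidt spectrum of the Ising chain already forces $D$ to grow faster than every power of $\log(1/\varepsilon)$ [9]. Nor can an efficient MPS always be compressed further: a state with logarithmic entanglement can require linear memory [5].

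The second approach remembers only a window of recent spins. It works when conditional correlations decay [10], as they do for non-negative chains of zero correlation length [11] and for generic MPS of fixed bond dimension [12]. This decay depends on the basis. In cluster and AKLT chains, measurements in certain bases teleport information over arbitrary distances [10,12,13].

In this work, we prove that logarithmic memory suffices in every product basis, phases included, for every chain with a finite correlation length and an area law. Long-range teleportation may occur, but it is confined to a space of bounded dimension, even when the Schmidt rank of the state is unbounded. A network therefore needs only a short window of spins and a constant number of complex coefficients. We prove a matching lower bound and apply the result to ground states and thermofield doubles. Our results concern the existence of representations and make no claim about training.

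*Autoregressive neural quantum states.* Consider an open chain of $n$ sites of dimension $d\ge2$. Fix an orthonormal basis on each site, and generate the sites from left to right.

**Definition 1 (Recurrent NQS with a $B$-Bit Virtual Bond).** Such a state has the form

$$
\psi_\theta(\boldsymbol s)=\prod_{i=1}^n G_i(z_{i-1},s_i),\qquad z_i=F_i(z_{i-1},s_i),\tag{1}
$$

where $z_0$ is fixed, each $z_i$ takes at most $2^B$ values, and $\sum_s|G_i(z,s)|^2=1$ for every $z$. Here $B$ is an integer. The maps may depend on the site, and $G_i$ is complex.

A hidden vector with $\gamma$ coordinates of $b$ bits has $B=b\gamma$. The finite-precision law of Ref. [4] reads $B\ge\mathcal I(n)$, where $\mathcal I(n)$ is the middle-cut mutual information of $|\psi|^2$. We measure accuracy by the global fidelity $|\langle\psi|\psi_\theta\rangle|^2$, which tests amplitudes and phases together.

*Conditional Schmidt rank.* Let $\rho_t$ be the reduced state of $|\psi\rangle$ on the sites $>t$. Our assumptions make no reference to a basis.

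**Definition 2 (Short-Range Correlated Chain).** A unit vector $|\psi\rangle$ is short-range correlated, with positive parameters $(\xi,C_0,p_0)$, if the following hold at every cut $t$.

(i) For all $r\ge0$, all operators $O_L$ on the sites $\le t$ and all operators $O_R$ on the sites $>t+r$,

$$
|\langle O_LO_R\rangle-\langle O_L\rangle\langle O_R\rangle|\le C_0e^{-r/\xi}\|O_L\|\,\|O_R\|.\tag{2}
$$

(ii) The largest eigenvalue of $\rho_t$ is at least $p_0$.

Condition (ii) is a weak area law: entanglement entropy at most $S$ nats gives $p_0=e^{-S}$. It holds automatically if correlations decay exponentially between arbitrary pairs of regions, by the theorem of Brandão and Horodecki [7]. Short-range correlated chains have bounded entanglement entropy (Appendix B), so $\mathcal I(n)=O(1)$.

Now measure the $w$ sites $t+1,\dots,t+w$ in the chosen basis. An outcome $x$ has probability $P(x)$ and leaves the two sides in a pure state with Schmidt weights $\mu_1(x)\ge\mu_2(x)\ge\cdots$. Define the average weight beyond rank $K$ by

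$$
\Delta_K(w)=\max_t\sum_xP(x)\sum_{i>K}\mu_i(x).\tag{3}
$$

Decay of $\Delta_1(w)$ would allow a network to forget everything outside a window. This fails in general. A chain of Bell pairs measured in the Bell basis has $\Delta_1(w)=1/2$ for interior intervals of any length. Our first theorem shows that a constant rank restores the decay.

**Theorem 1 (Bounded Conditional Rank).** *Let $|\psi\rangle$ be short-range correlated. There is an integer $K$, depending only on $(d,\xi,C_0,p_0)$, such that in every product basis and for every $w$,*

$$
\Delta_K(w)\le2e^{-w/\lambda},\qquad \lambda=8\lceil3\xi\rceil(1+\xi\ln d).\tag{4}
$$

The length $\lambda$ is fixed by the ordinary correlation length and the local dimension. It stays finite when the conditional correlation length of Ref. [10] diverges.

The proof has two steps. From Eq. (2) we construct a weighted norm on the Schmidt space that contracts, on average over outcomes, at each measured site, apart from a term of bounded rank. For large $K$, that term cannot prevent $K$-dimensional volumes from shrinking. The first step is an operator version of state-dependent drift for Markov chains [14]. The second adapts volume contraction from infinite-dimensional dynamics [15], using Gour's concurrence monotones [16]. Second exterior powers were used earlier to prove purification of finite-dimensional quantum trajectories under a purity condition [12,17]. Here neither a bounded Schmidt rank nor a purity condition is needed. The details are in Appendix B.

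**Theorem 2 (Logarithmic VB Law).** *Let $|\psi\rangle$ be short-range correlated, fix any product basis, and let $0<\varepsilon\le1/2$. There is a constant $C$, depending only on $(d,\xi,C_0,p_0)$, such that the following hold.*

*(a) Some recurrent NQS has fidelity at least $1-\varepsilon$ with $|\psi\rangle$ and*

$$
B\le C\log_2(n/\varepsilon).\tag{5}
$$

*Each cell can be realized by a ReLU network with one hidden layer of $\mathrm{poly}(n/\varepsilon)$ units.*

*(b) The chain can be divided into consecutive blocks $x_1,\dots,x_J$, each of at most $C\log_2(n/\varepsilon)$ spins, so that $|\psi\rangle$ is within $\varepsilon$ in norm of*

$$
\phi(\boldsymbol s)=M_J(x_J,x_{J-1})\cdots M_2(x_2,x_1)\,M_1(x_1).\tag{6}
$$

*The matrices have size at most $K\times K$, with $K$ as in Theorem 1.*

Equation (6) is a linear recurrence of constant dimension whose transition matrices are selected by recent spins. In an MPS the accuracy is raised by enlarging the matrices. Here it is raised by lengthening the window.

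Part (a) follows by rounding the hidden vector and normalizing the conditionals (Appendix C). At precision $b=\lceil\log_2(n/\varepsilon)\rceil$, it gives a VB dimension $\gamma=O(1)$, in agreement with $\mathcal I(n)=O(1)$.

*Ground-state representation.* Let $H$ be a finite-range Hamiltonian with bounded interactions on an open chain, with a unique ground state and a gap bounded below independently of $n$. Translation invariance is not required. The exponential clustering theorem bounds connected correlations with a prefactor that depends on the supports only through their boundaries [18]. For half-chains this is Eq. (2). Hastings' area law [19] bounds the entropy at every cut by a constant, which gives condition (ii).

**Corollary 1.** *In every product basis, such a ground state has a recurrent NQS of fidelity at least $1-\varepsilon$ with $O(\log(n/\varepsilon))$ bits of virtual bond.*

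This scaling is optimal for the class. Give each site two qubits $l_i,r_i$, and put each link $(r_i,l_{i+1})$ in the state

$$
|\omega\rangle=\frac1{\sqrt{15}}\sum_{j,k\in\{0,1\}}U_{jk}\,|k\rangle_{r_i}|j\rangle_{l_{i+1}},\qquad U=\begin{pmatrix}3&2\\1&1\end{pmatrix}.\tag{7}
$$

Put the end qubits $l_1,r_n$ in $|0\rangle$. The result is the unique ground state of a sum of commuting nearest-neighbor projectors, with gap $1$. Every cut has Schmidt rank at most $2$, so $\mathcal I(n)\le1$ bit by the Holevo bound.

**Theorem 3 (Matching Lower Bound).** *Use the Bell basis on each site of this chain. For $n\ge2$ and $0<\varepsilon\le1/2$, every recurrent NQS of fidelity at least $1-\varepsilon$ satisfies*

$$
B\ge\min\Big\{n,\ \tfrac1{27}\log_2(n/\varepsilon)\Big\}-4.\tag{8}
$$

The proof, in Appendix D, uses only Born probabilities. At fixed precision and fixed target fidelity $1-\varepsilon$, the worst-case VB dimension of gapped chains is therefore $\Theta(\log n)$. The mutual information does not detect this growth.

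*Finite-temperature representation.* The thermofield double (TFD) of $H$ has amplitudes

$$
\psi_\beta(\boldsymbol a,\boldsymbol a')=\langle\boldsymbol a|e^{-\beta H/2}|\boldsymbol a'\rangle/\sqrt{Z(\beta)}.\tag{9}
$$

Reference [4] observed a nearly constant recurrent width for a free-fermion chain at $\beta=0.1$ in the alternating ordering $a_1a_1'a_2a_2'\cdots$. Theorem 2 gives a guarantee for this ordering that includes interactions and low temperatures.

**Corollary 2.** *Let $H$ be the restriction of a translation-invariant finite-range interaction to an open chain, and fix $0\le\beta<\infty$. In the alternating ordering and in every product basis, the TFD has a recurrent NQS of fidelity at least $1-\varepsilon$ with $O(\log(n/\varepsilon))$ bits of virtual bond. The implied constant depends on $\beta$ and the interaction.*

Appendix E verifies Definition 2 for these states.

*Conclusion.* For chains with a finite correlation length and an area law, $\Theta(\log n)$ bits is the worst-case memory cost of a recurrent representation at fixed fidelity. The upper bound includes phases and holds in every product basis. Its origin is that measurements can transmit only a bounded-dimensional quantum system along such a chain, up to exponentially small errors.

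We have not optimized $K$, and the value given by the proof is large. Its smallest value in a given basis, and its relation to symmetry-protected edge modes, remain to be determined. The theorems do not cover critical chains or higher dimensions. It also remains open whether the recurrence (6) can be trained efficiently, given the learning horizons observed in Ref. [5].

---

# Supplementary Material

## Appendix A: Transfer Maps and Architecture Mapping

For $0\le t\le n$, let $\mathcal V_t$ be the support of $\rho_t$. Thus $\mathcal V_0$ is spanned by $|\psi\rangle$, and $\mathcal V_n=\mathbb C$. For a string $x$ on the sites $t+1,\dots,t+r$, let $A_x$ denote the partial inner product with $\langle x|$. Then

$$
\sum_xA_x^\dagger A_x=\mathbb 1,\qquad \sum_xA_x\rho_tA_x^\dagger=\rho_{t+r}.
$$

The second identity shows that $A_x$ maps $\mathcal V_t$ into $\mathcal V_{t+r}$, and we regard it as a map between these spaces. The nonzero eigenvalues of $A_x\rho_tA_x^\dagger$ are the nonzero numbers $P(x)\mu_i(x)$ in Eq. (3).

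For an operator $O$ on $\mathcal V_{t+r}$, define an operator on $\mathcal V_t$ by

$$
\mathcal T_{t,r}(O)=\sum_xA_x^\dagger OA_x.
$$

It is the compression of $\mathbb 1\otimes O$ to $\mathcal V_t$, so it does not depend on the basis. The maps $\mathcal T_{t,r}$ are positive and unital, and

$$
\mathcal T_{t,1}\circ\mathcal T_{t+1,r}=\mathcal T_{t,r+1},\qquad \operatorname{Tr}[\rho_t\mathcal T_{t,r}(O)]=\operatorname{Tr}[\rho_{t+r}O].\tag{A1}
$$

Any model of the form (1) has a neural realization. Number its memory values $z=0,\dots,2^B-1$ and its spin values $s=0,\dots,d-1$. Then $F_i$, $\operatorname{Re}G_i$ and $\operatorname{Im}G_i$ are functions of the integer $k=dz+s$. Their piecewise-linear interpolants are affine combinations of the functions $\max(k-j,0)$ with $0\le j<d2^B$. One hidden layer of $d2^B$ ReLU units therefore computes them exactly.

The same holds if $z$ is stored as $\lceil B/b\rceil$ digits of $b$ bits, since $k$ is affine in the digits. Under Eq. (5), the number of units is $\mathrm{poly}(n/\varepsilon)$.

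## Appendix B: Proof of the Bounded Conditional Rank Theorem

Throughout this appendix, set

$$
\alpha=\frac1{1+\xi\ln d},\qquad m=\lceil3\xi\rceil,\qquad \kappa=\frac{\alpha}{4m},\qquad C_1=d+\frac{C_0}{p_0},\qquad C_2=2(C_0+C_1).
$$

For $u\ge0$, let $P_{t,u}$ be the spectral projector of $\rho_t$ onto eigenvalues at least $e^{-u}$. Its rank is at most $e^u$. Let $Q_{t,u}=\mathbb 1-P_{t,u}$ on $\mathcal V_t$. Note that $Q_{n,u}=0$. By convention, $\mathcal T_{t,r}(Q_{t+r,u})=0$ when $t+r>n$.

### 1. Relaxation of small Schmidt weights

**Lemma 1.** *For all $t$ and all $u\ge0$,*

$$
\operatorname{Tr}[\rho_tQ_{t,u}]\le C_1e^{-\alpha u}.\tag{B1}
$$

*If $u$ is an integer, then also*

$$
\mathcal T_{t,mu}(Q_{t+mu,u})\le2Q_{t,2u}+C_2e^{-\alpha u}\,\mathbb 1.\tag{B2}
$$

*Proof.* The argument for (B1) is a version of one in Ref. [7]. We claim that, for every integer $r\ge0$, the eigenvalues of $\rho_t$ beyond the $d^r$ largest sum to at most $C_0e^{-r/\xi}/p_0$.

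If $t\le r$, then $\rho_t$ has rank at most $d^r$ and the claim holds. Otherwise, let $O_L$ project onto a leading Schmidt vector of the sites $\le t-r$, so that $\langle O_L\rangle\ge p_0$. The vector $O_L|\psi\rangle$ is a product across the cut $t-r$. Its reduced state on the sites $>t$ therefore has rank at most $d^r$.

Let $O_R$ project onto the kernel of that reduced state. Then $\langle O_LO_R\rangle=0$, and Eq. (2) gives $\langle O_R\rangle\le C_0e^{-r/\xi}/p_0$. Since $\mathbb 1-O_R$ has rank at most $d^r$, Ky Fan's maximum principle proves the claim. Consequently,

$$
\operatorname{Tr}[\rho_tQ_{t,u}]\le d^re^{-u}+C_0e^{-r/\xi}/p_0.
$$

Taking $r=\lceil\alpha\xi u\rceil$ and using $\alpha\xi\ln d=1-\alpha$ gives (B1).

For (B2), we may assume $t+mu<n$. Put $X=\mathcal T_{t,mu}(Q_{t+mu,u})$, $P=P_{t,2u}$ and $Q=Q_{t,2u}$. Write the Schmidt decomposition at the cut $t$ as $|\psi\rangle=\sum_i\sqrt{\nu_i}\,|e_i\rangle|f_i\rangle$. For a unit vector $|v\rangle=\sum_iv_i|f_i\rangle$ in the range of $P$, define

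$$
|e\rangle=\sum_i\bar v_i\,\nu_i^{-1/2}|e_i\rangle.
$$

Then $\langle e|\psi\rangle=|v\rangle$ and $\langle e|e\rangle\le e^{2u}$.

Apply Eq. (2) to $O_L=|e\rangle\langle e|$ and $O_R=Q_{t+mu,u}$, the latter extended by zero outside $\mathcal V_{t+mu}$. Since $\langle O_L\rangle=1$ and $\langle O_LO_R\rangle=\langle v|X|v\rangle$,

$$
\langle v|X|v\rangle\le C_1e^{-\alpha u}+C_0e^{2u-mu/\xi}\le(C_0+C_1)e^{-\alpha u}.
$$

This bounds $\|PXP\|$. Finally, $0\le X\le\mathbb 1$ and $(P-Q)X(P-Q)\ge0$ give

$$
X\le2PXP+2QXQ\le2PXP+2Q,
$$

which proves (B2). ∎

Integrating (B1) over $u$ bounds the entanglement entropy by $C_1/\alpha$ nats, as used in the main text.

### 2. A contracting weight

Inequality (B2) describes relaxation over a distance $mu$ that depends on the level $u$. We combine all levels into an inequality for a single site. Choose an integer $u_0\ge1$, depending only on $(d,\xi,C_0,p_0)$, such that

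$$
C_2\,m\sum_{u\ge u_0}u\,e^{-\alpha u/4}\le\tfrac12.\tag{B3}
$$

All sums over $u$ run over integers.

**Lemma 2.** *There are operators $V_t\ge\mathbb 1$ on $\mathcal V_t$ such that $\operatorname{Tr}[\rho_tV_t]\le2$ and, for $0\le t<n$,*

$$
\mathcal T_{t,1}(V_{t+1})\le e^{-\kappa}\,(V_t+P_{t,u_0}).\tag{B4}
$$

*Proof.* Define

$$
V_t=\mathbb 1+\sum_{u\ge u_0}\ \sum_{r=0}^{mu-1}e^{\alpha u/2+\kappa r}\,\mathcal T_{t,r}(Q_{t+r,u}).\tag{B5}
$$

The sum is finite, because on a finite chain all the $Q_{t,u}$ vanish for large $u$. Every term is positive, so $V_t\ge\mathbb 1$. Since $\kappa m=\alpha/4$, Eqs. (A1), (B1) and (B3) give

$$
\operatorname{Tr}[\rho_tV_t]\le1+\sum_{u\ge u_0}mu\,e^{3\alpha u/4}\,C_1e^{-\alpha u}\le2.
$$

Applying $e^\kappa\mathcal T_{t,1}$ to $V_{t+1}$ shifts the index $r$ in (B5) by one. The sums over $r$ then telescope:

$$
e^\kappa\mathcal T_{t,1}(V_{t+1})-V_t=(e^\kappa-1)\mathbb 1+\sum_{u\ge u_0}\Big[e^{3\alpha u/4}\,\mathcal T_{t,mu}(Q_{t+mu,u})-e^{\alpha u/2}Q_{t,u}\Big].
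$$

By (B2), the right side is at most

$$
\Big[e^\kappa-1+C_2\sum_{u\ge u_0}e^{-\alpha u/4}\Big]\mathbb 1+\sum_{u\ge u_0}2e^{3\alpha u/4}Q_{t,2u}-\sum_{u\ge u_0}e^{\alpha u/2}Q_{t,u}.\tag{B6}
$$

The bracket is at most $1$, by $\kappa\le1/4$ and (B3).

Condition (B3) also gives $2e^{-\alpha u/4}\le1$ for $u\ge u_0$. Hence

$$
2e^{3\alpha u/4}Q_{t,2u}\le e^{\alpha(2u)/2}Q_{t,2u}.
$$

Each term of the first operator sum in (B6) is thus absorbed by the term of index $2u$ in the second. The term of index $u_0$ is not used in this cancellation, since $2u>u_0$. Therefore (B6) is at most

$$
\mathbb 1-e^{\alpha u_0/2}Q_{t,u_0}\le P_{t,u_0}.\qquad∎
$$

### 3. Contraction of volumes

Set $K=\lceil2e^{u_0}/\kappa\rceil$. For a positive semidefinite matrix $\sigma$, define

$$
\Phi(\sigma)=\big(K!\,\operatorname{Tr}\Lambda^K\sigma\big)^{1/K},
$$

where $\Lambda^K$ is the $K$th exterior power. The trace is the $K$th elementary symmetric polynomial of the eigenvalues, and it is zero in dimension below $K$. In particular, $\Phi(M^\dagger M)=\Phi(MM^\dagger)$ for every rectangular matrix $M$.

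We use the Marcus–Lopes inequality [20]: for positive semidefinite matrices of equal size,

$$
\Phi(\sigma)+\Phi(\sigma')\le\Phi(\sigma+\sigma').\tag{B7}
$$

It also shows that $\Phi$ is monotone in the positive semidefinite order.

**Lemma 3.** *If $\sigma\ge0$ has eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, then*

$$
\sum_{i>K}\sigma_i\le\Phi(\sigma)\le\operatorname{Tr}\sigma.\tag{B8}
$$

*If $V\ge\mathbb 1$ and $P$ is a projector of rank $k$, then for every $M$,*

$$
\Phi\big(M^\dagger(V+P)M\big)\le2^{k/K}\,\Phi(M^\dagger VM).\tag{B9}
$$

*Proof.* The quantity $\Phi(\sigma)^K$ is the sum of $\sigma_{i_1}\cdots\sigma_{i_K}$ over ordered tuples of distinct indices. Dropping the requirement of distinctness gives the upper bound in (B8). For the lower bound, sum over one index at a time. Each such sum omits fewer than $K$ eigenvalues, so it is at least $\sum_{i>K}\sigma_i$.

For (B9), put $N=V^{1/2}M$ and $W=\mathbb 1+V^{-1/2}PV^{-1/2}$, so that $M^\dagger(V+P)M=N^\dagger WN$. All eigenvalues of $W$ lie in $[1,2]$, and at most $k$ exceed $1$. Thus $\|\Lambda^KW\|\le2^k$, and

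$$
\operatorname{Tr}\Lambda^K(N^\dagger WN)=\operatorname{Tr}\big[(\Lambda^KN)^\dagger(\Lambda^KW)(\Lambda^KN)\big]\le2^k\operatorname{Tr}\Lambda^K(N^\dagger N).\qquad∎
$$

*Proof of Theorem 1.* Let $M$ be any linear map into $\mathcal V_t$, and let $s$ range over the basis of site $t+1$. Equations (B7), (B4) and (B9) give, in turn,

$$
\begin{aligned}
\sum_s\Phi\big((A_sM)^\dagger V_{t+1}A_sM\big)&\le\Phi\big(M^\dagger\mathcal T_{t,1}(V_{t+1})M\big)\\
&\le e^{-\kappa}\,\Phi\big(M^\dagger(V_t+P_{t,u_0})M\big)\\
&\le e^{-\kappa/2}\,\Phi(M^\dagger V_tM).
\end{aligned}\tag{B10}
$$

The last step uses $\operatorname{rank}P_{t,u_0}\le e^{u_0}\le\kappa K/2$.

Start from $M=\rho_t^{1/2}$, and write $M_x=A_x\rho_t^{1/2}$ for strings $x$ of length $w$. Using (B8), then $V_{t+w}\ge\mathbb 1$, and then (B10) $w$ times, we obtain

$$
\begin{aligned}
\sum_xP(x)\sum_{i>K}\mu_i(x)&\le\sum_x\Phi(M_xM_x^\dagger)\le\sum_x\Phi(M_x^\dagger V_{t+w}M_x)\\
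&\le e^{-\kappa w/2}\,\Phi\big(\rho_t^{1/2}V_t\rho_t^{1/2}\big)\le2e^{-\kappa w/2}.
\end{aligned}
$$

The final inequality uses (B8) and $\operatorname{Tr}[\rho_tV_t]\le2$. Since $2/\kappa=\lambda$, this is Eq. (4). ∎

## Appendix C: Proof of the Logarithmic VB Law

Set

$$
\eta=\frac{\varepsilon}{18n},\qquad w=\lceil\lambda\ln(2/\eta^2)\rceil,\qquad J=\lceil n/w\rceil.
$$

Divide the chain into $J$ consecutive blocks of $w$ sites, the last possibly shorter.

For $1\le j<J$ and a string $x$ on block $j$, let $\Pi_{j,x}$ project onto $K$ leading eigenvectors of $A_x\rho_{(j-1)w}A_x^\dagger$ in $\mathcal V_{jw}$. If $\dim\mathcal V_{jw}<K$, let it project onto all of $\mathcal V_{jw}$. On the whole chain, define the projector

$$
\Pi_j=\mathbb 1_{\le(j-1)w}\otimes\sum_x|x\rangle\langle x|\otimes\Pi_{j,x}.
$$

Theorem 1 gives

$$
\|(\mathbb 1-\Pi_j)\psi\|^2\le\Delta_K(w)\le\eta^2.\tag{C1}
$$

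### 1. The linear recurrence

Let $\phi=\Pi_{J-1}\cdots\Pi_1\psi$. Projectors are contractions, so (C1) and the triangle inequality give $\|\psi-\phi\|\le n\eta\le\varepsilon$. The amplitudes of $\phi$ are

$$
\phi(\boldsymbol s)=A_{x_J}\Pi_{J-1,x_{J-1}}A_{x_{J-1}}\cdots\Pi_{1,x_1}A_{x_1}\psi.
$$

Write $\Pi_{j,x}=W_{j,x}W_{j,x}^\dagger$, where $W_{j,x}$ is an isometry with at most $K$ columns. Then Eq. (6) holds with

$$
M_j(x_j,x_{j-1})=W_{j,x_j}^\dagger A_{x_j}W_{j-1,x_{j-1}},
$$

using the boundary conventions $W_0=|\psi\rangle$ and $W_J=1$. This proves part (b).

### 2. Finite precision and normalization

For each $(j,x)$, choose an $\eta$-net $\mathcal N_{j,x}$ of the unit sphere in the range of $\Pi_{j,x}$. The standard volume bound allows $|\mathcal N_{j,x}|\le(3/\eta)^{2K}$. Vectors that differ by a phase are treated as distinct points.

At the start of block $j$, the memory labels a unit vector $v_{j-1}$, with $v_0=\psi$. Within the block it also stores the string $y$ read so far. The conditional amplitude of the next spin is

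$$
G=\frac{\|A_{ys}v_{j-1}\|}{\|A_yv_{j-1}\|}.
$$

At the last site of the chain, $A_{ys}v_{J-1}$ is a complex number, and we use it in the numerator in place of its modulus. If the denominator vanishes, choose any normalized conditional. In all cases $\sum_s|G|^2=1$.

When block $j<J$ ends with the string $x_j$, let $v_j$ be a point of $\mathcal N_{j,x_j}$ nearest to the normalization of $\Pi_{j,x_j}A_{x_j}v_{j-1}$. If that vector vanishes, choose any point of the net. The previous memory is then discarded.

There are at most $d^w(3/\eta)^{2K}$ possible vectors $v_j$ and at most $d^w$ strings $y$. Hence

$$
B\le\big\lceil2w\log_2d+2K\log_2(3/\eta)\big\rceil\le C\log_2(n/\varepsilon).
$$

The conditionals telescope within each block, so this recurrent NQS has amplitudes

$$
\psi_\theta(\boldsymbol s)=\Big[\prod_{j<J}\|A_{x_j}v_{j-1}\|\Big]A_{x_J}v_{J-1}.\tag{C2}
$$

### 3. Error estimate

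Define $\chi_0=\psi$ and, for $1\le j<J$,

$$
\chi_j=\sum_{x_1,\dots,x_j}\Big[\prod_{k\le j}\|\Pi_{k,x_k}A_{x_k}v_{k-1}\|\Big]\,|x_1\cdots x_j\rangle\otimes v_j,
$$

where $v_k$ is the memory vector produced by $x_1,\dots,x_k$.

The vectors $\chi_j$ and $\Pi_j\chi_{j-1}$ have the same prefix weights, and their normalized suffix vectors differ by at most $\eta$. Distinct prefixes are orthogonal, so by induction

$$
\|\chi_j\|=\|\Pi_j\chi_{j-1}\|\le1,\qquad\|\chi_j-\Pi_j\chi_{j-1}\|\le\eta.
$$

Together with (C1), this gives

$$
\|\psi-\chi_j\|\le\|(\mathbb 1-\Pi_j)\psi\|+\|\Pi_j(\psi-\chi_{j-1})\|+\eta\le\|\psi-\chi_{j-1}\|+2\eta.
$$

Thus $\chi=\chi_{J-1}$ satisfies $\|\psi-\chi\|\le\delta$, where $\delta=2n\eta=\varepsilon/9$.

Comparison with (C2) shows that $\chi(\boldsymbol s)=c(\boldsymbol s)\psi_\theta(\boldsymbol s)$ with $0\le c(\boldsymbol s)\le1$. Since $(1-c)^2\le1-c^2$ on this interval,

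$$
\|\psi_\theta-\chi\|^2\le1-\|\chi\|^2\le2\delta.
$$

Finally,

$$
1-|\langle\psi|\psi_\theta\rangle|^2\le\|\psi-\psi_\theta\|^2\le(\delta+\sqrt{2\delta})^2\le9\delta=\varepsilon.
$$

With the neural realization in Appendix A, this proves part (a). ∎

## Appendix D: Proof of the Matching Lower Bound

The Bell basis on a site is $|s\rangle=2^{-1/2}\sum_k|k\rangle_l\otimes\sigma_s|k\rangle_r$, where $\sigma_s\in\{I,X,Z,XZ\}$. We label outcomes by these matrices.

After any prefix of fewer than $n$ sites, the next qubit $l$ is in a real unit vector $v$, and the links to its right are untouched. At every site except the last, outcome $s$ updates $v$ to the normalization of $U\sigma_sv$ and has probability

$$
p(s|v)=\frac{\|U\sigma_sv\|^2}{30}\ge\frac1{450}.\tag{D1}
$$

The inequality follows from $\det U=1$ and $\|U\|^2\le15$.

### 1. Separation of conditional states

Let $\zeta=v_0/v_1$ be the slope of $v$. We use four facts.

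1. If $v_0v_1\ge0$, then $Uv$ has slope in $[2,3]$. From any real $v$, one of the outcomes $I,Z$ therefore leads to a slope in $[2,3]$. Further outcomes in $\{I,X\}$ keep the slope there.

2. If $v,v'$ have slopes in $[2,3]$, then $Xv'$ has slope in $[1/3,1/2]$. The sine of the angle between the lines spanned by $v$ and $Xv'$ is at least $3/5$.

3. The sine of the angle between two lines is $|\det(v,v')|/(\|v\|\|v'\|)$. Applying $U$ to both multiplies it by at least $1/15$, and applying $X$ to both preserves it.

4. As a function of the slope, $p(I|v)$ equals $f(\zeta)=(10\zeta^2+14\zeta+5)/[30(\zeta^2+1)]$. On $[2,3]$,

$$
|f'(\zeta)|=\frac{14\zeta^2-10\zeta-14}{30(\zeta^2+1)^2}\ge\frac{22}{3000}>\frac1{150}.
$$

Start from a slope in $[2,3]$ and take two distinct words in $\{I,X\}^\ell$. Apply fact 2 at the last position where they differ, and fact 3 from there on. The sine of the angle between the final states is at least $(3/5)15^{-\ell}$. Their slopes differ by at least this sine. By fact 4, their probabilities for the next outcome $I$ differ by at least

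$$
15^{-\ell}/250.\tag{D2}
$$

### 2. Accumulation of errors

Put $L=B+3$. If $L>n-1$, Eq. (8) holds, so assume $L\le n-1$.

Consider a block of $L$ consecutive sites among the first $n-1$, and fix any preceding string. Let $p$ and $q$ be the conditional distributions of the block in the target and in the network. Here $q$ is defined by running the network from the memory produced by that string.

Choose the first outcome of the block as in fact 1, and follow it by a word in $\{I,X\}^{B+1}$. Two of these $2^{B+1}$ strings lead to the same memory value, and hence to the same network prediction. By (D1) and (D2), one of the two, say $x$, satisfies

$$
|p(I|x)-q(I|x)|\ge15^{-(L-2)}/500,\qquad p(x)\ge450^{-(L-1)}.
$$

On the other hand,

$$
p(x)\,|p(I|x)-q(I|x)|\le|p(x,I)-q(x,I)|+|p(x)-q(x)|\le2\,\mathrm{TV}(p,q),
$$

where $\mathrm{TV}$ is the total variation distance. It follows that $\mathrm{TV}(p,q)\ge6750^{-L}\ge2^{-13L}$. By the Cauchy–Schwarz inequality,

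$$
\Big(\sum\sqrt{pq}\Big)^2\le1-\mathrm{TV}(p,q)^2\le1-2^{-26L}.
$$

This bound holds for every preceding string. Apply it to $N=\lfloor(n-1)/L\rfloor\ge n/(4L)$ consecutive blocks, summing over the spins from right to left. The remaining sites contribute a factor at most $1$, so

$$
|\langle\psi|\psi_\theta\rangle|^2\le\Big(\sum_{\boldsymbol s}|\psi(\boldsymbol s)|\,|\psi_\theta(\boldsymbol s)|\Big)^2\le\exp(-N2^{-26L}).
$$

For $\varepsilon\le1/2$ we have $1-\varepsilon\ge e^{-2\varepsilon}$. Fidelity at least $1-\varepsilon$ therefore requires

$$
n/\varepsilon\le8L\,2^{26L}\le2^{27L+3}.
$$

Substituting $L=B+3$ proves Eq. (8). ∎

## Appendix E: Thermofield Double States Are Short-Range Correlated

Treat each pair $(a_i,a_i')$ as one site of dimension $d^2$. For an interval $X$, let $H_X$ be the sum of the interactions contained in $X$, and let $|T_X\rangle$ be its TFD.

We use two results for translation-invariant finite-range chains, due to Araki [21] and given for finite intervals in Ref. [22]. There is a constant $g$, depending only on $\beta$ and the interaction, with the following properties.

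- For adjacent intervals $X,Y$, the operator $E_{X,Y}=e^{-\beta H_{XY}/2}e^{\beta(H_X+H_Y)/2}$ and its inverse have norm at most $g$. For $\ell\le|X|,|Y|$, it is within $ge^{-\ell}$ in norm of an operator supported on the $\ell$ sites on each side of the interface.

- In the Gibbs state of any interval, operators $O,O'$ supported on two end segments separated by at least $\ell$ sites have connected correlation at most $ge^{-\ell/g}\|O\|\|O'\|$.

### 1. The largest Schmidt weight

Write $H=H_0+h$, where $h$ contains the interactions crossing a given cut. Let $Z_0=\operatorname{Tr}e^{-\beta H_0}$. The TFD of $H_0$ is a product across the cut. By the Golden–Thompson inequality, its overlap with $\psi_\beta$ is

$$
\frac{\operatorname{Tr}[e^{-\beta H_0/2}e^{-\beta H/2}]}{\sqrt{Z_0Z}}\ge\frac{\operatorname{Tr}e^{-\beta(H_0+H)/2}}{\sqrt{Z_0Z}}\ge e^{-\beta\|h\|/2}.
$$

The last step holds because $(H_0+H)/2$ is within $\|h\|/2$ of both $H_0$ and $H$. The largest Schmidt weight is therefore at least $e^{-\beta\|h\|}$. Since $\|h\|$ is bounded uniformly over cuts, condition (ii) holds.

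### 2. Decay of correlations

Let $O_L,O_R$ be as in Eq. (2), acting on both copies and of norm at most $1$. The cases $r<5$ and $t+r\ge n$ are trivial once $C_0$ is large enough. Otherwise, set $\ell=\lfloor r/5\rfloor$ and divide the chain into

$$
X=[1,t+\ell],\qquad Y=(t+\ell,\,t+r-\ell],\qquad W=(t+r-\ell,\,n].
$$

Then

$$
|\psi_\beta\rangle=c\,E_{X,YW}E_{Y,W}\,|T_X\rangle|T_Y\rangle|T_W\rangle,\qquad0<c\le g^2,
$$

where the operators $E$ act on the first copy only.

Replace these two operators by their local approximations $E_1$ and $E_2$, supported on $(t,t+2\ell]$ and $(t+r-2\ell,t+r]$. This changes the vector by $O(e^{-\ell})$. The four operators $O_L,E_1,E_2,O_R$ have disjoint supports, so

$$
\langle O_LO_R\rangle=c^2\,\langle T_Y|R_1R_2|T_Y\rangle+O(e^{-\ell}),
$$

where

$$
R_1=\langle T_X|O_LE_1^\dagger E_1|T_X\rangle,\qquad R_2=\langle T_W|O_RE_2^\dagger E_2|T_W\rangle.
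$$

The operators $R_1,R_2$ have bounded norm. They act on the first copy of two end segments of $Y$ separated by at least $\ell$ sites. On that copy, $|T_Y\rangle$ reduces to the Gibbs state of $H_Y$. Gibbs clustering therefore gives

$$
\langle O_LO_R\rangle=f_1(O_L)f_2(O_R)+O(e^{-\ell}+e^{-\ell/g}),
$$

where $f_i=c\langle T_Y|R_i|T_Y\rangle$ are uniformly bounded linear functionals.

Apply this identity also with $O_L$, $O_R$, or both replaced by $\mathbb 1$. Up to errors of the same order, $f_1(\mathbb 1)f_2(\mathbb 1)=1$ and

$$
\langle O_L\rangle\langle O_R\rangle=f_1(O_L)f_2(\mathbb 1)\,f_1(\mathbb 1)f_2(O_R)=f_1(O_L)f_2(O_R).
$$

This proves Eq. (2), so Theorem 2 applies to the chain of pairs.

To generate $a_i$ and $a_i'$ one after the other, factor each conditional amplitude into the square root of the marginal probability of $a_i$ and a conditional amplitude for $a_i'$. Storing $a_i$ between the two steps adds $\lceil\log_2d\rceil$ bits. This proves Corollary 2. ∎
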